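# Provably Trainable Calibration: Optimal Guarantees From Kernel Reweighting

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to calibrate a classifier is to train it on the negative log likelihood plus λ times a kernel calibration error. This objective is non-convex even for logistic regression. We show that one pass of reweighted stochastic gradient descent reaches its global minimum, measured from the Bayes risk, up to a factor $1+O(\lambda)$ and an additive $O(n^{-1/2})$. The guarantee holds for every data distribution and any number of classes, and covers linear softmax models, their autoregressive versions, and wide networks near initialization. Achieving a factor $o(\lambda)$ is NP-hard. In well-specified models the calibration error falls at the optimal rate $n^{-1/2}$, whereas per-example losses followed by temperature scaling cannot beat $n^{-1/4}$ in the worst case at the same accuracy. For two classes, we also determine the largest calibration penalty that creates no spurious valleys.

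## 1. Introduction

Kumar, Sarawagi and Jain (2018) proposed training networks on the negative log likelihood (NLL) plus a kernel measure of calibration error, the MMCE. Their experiments favored this approach over temperature scaling (Guo et al., 2017) and the entropy penalty (Pereyra et al., 2017). Their theorems, however, concern the measurement of a fixed predictor. Two questions about training remain. Can the penalized objective be minimized? Does minimizing it achieve anything that a tuned per-example loss cannot?

Existing theory does not settle either question. The usual route bounds calibration error by the *square root* of the excess NLL (Ji et al., 2021). Other guarantees assume that the model class is closed under post-processing (Błasiok et al., 2023b; Fujisawa & Futami, 2025) or that the data have a margin (Futami & Nitanda, 2025).

We answer both questions. Our main result, Theorem 1, reduces penalized training to NLL training with example weights in $[1-\lambda,1+\lambda]$. When the NLL is convex in the parameters, it returns a single model in the class with

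$$\text{excess NLL}+\text{calibration error}\ \le\ \min_{\text{class}}\big(13\cdot\text{excess NLL}+\text{calibration error}\big)+O(n^{-1/2})$$

in expectation. The square root disappears, and nothing is assumed about the labels.

Three further results show how far this can go. Theorem 2 shows that our approximation factor has the optimal order for large λ. Theorem 3 identifies the largest penalty under which plain descent meets no barrier. The MMCE with the Laplacian kernel exceeds it at every positive weight. Theorem 4 proves a polynomial separation from per-example losses with temperature scaling.

## 2. Problem Setup

Let $\mathcal Y$ be a finite set of classes or token sequences, and let $\Delta$ be the simplex over $\mathcal Y$. A predictor $q$ maps an input $x$ to a strictly positive vector $q(x)\in\Delta$. The true conditional distribution is $p(x)$. We write $\ell(q;x,y)=-\log q_y(x)$ and assume that expected losses are finite. The excess NLL is

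$$\mathcal E(q)=\mathrm{NLL}(q)-\mathrm{NLL}(p)=E_x\,\mathrm{KL}(p(x)\,\|\,q(x)).$$

Let $\mathcal H$ be a reproducing kernel Hilbert space on $\Delta\times\mathcal Y$ with feature map $\psi$, where $\|\psi\|\le1$. Fix a closed convex set $\mathcal W\subset\mathcal H$ of *witnesses* that contains $0$ and lies in the ball of radius $\rho$. We require

$$|w(f,y)|\le1,\qquad |w(f,y)-w(f',y)|\le\|f-f'\|_1\qquad(w\in\mathcal W).\tag{1}$$

Write $w(f)$ for the vector $(w(f,y))_y$. The calibration error and the training objective are

$$\mathrm{CE}(q)=\sup_{w\in\mathcal W}E_x\big\langle p(x)-q(x),\,w(q(x))\big\rangle,\qquad J_\lambda(q)=\mathcal E(q)+\lambda\,\mathrm{CE}(q).\tag{2}$$

Both are population quantities. The following choices satisfy (1).

1. **Full multi-class calibration.** Take the unit ball of the kernel $e^{-\|f-f'\|_2^2/2}\,1[y=y']$. This gives the kernel calibration error of Widmann et al. (2019), which vanishes exactly when the whole probability vector is calibrated.

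2. **Smooth calibration.** For $\mathcal Y=\{0,1\}$, take $w(f,y)=y\,\omega(f_1)$, where $\omega:[0,1]\to[-1,1]$ is 1-Lipschitz. This gives the smooth calibration error, smCE (Kakade & Foster, 2008; Błasiok et al., 2023a). For the Laplacian kernel $e^{-|r-r'|}$, the squared norm of $\omega$ is $\frac12(\omega(0)^2+\omega(1)^2)+\frac12\int(\omega^2+\omega'^2)\le2$. So we may take $\rho=\sqrt2$.

3. **Sequence confidence.** Take $w(f,y)=\omega(f_y)$ with the same functions $\omega$. This tests whether outputs that receive probability $r$ are correct with frequency $r$. If $\omega$ vanishes on $[0,\frac12]$, the test is $E[(c-r)\omega(r)]$, where $r$ and $c$ are the confidence and correctness of the most likely output, as in the MMCE.

## 3. Calibration Training by Kernel Reweighting

### 3.1. Minimizing the objective during training

The method runs alongside any online learner for weighted NLL. Start with $w_1=0$. At step $t=1,\dots,n$, the learner holds a predictor $q_t$ and receives a fresh example $(x_t,y_t)$. Put $f_t=q_t(x_t)$.

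1. Train on the example with weight $u_t=1+\lambda\,w_t(f_t,y_t)$.
2. Sample $\hat y_t\sim f_t$ and set $\xi_t=\psi(f_t,y_t)-\psi(f_t,\hat y_t)$.
3. Let $w_{t+1}$ be the projection of $w_t+\frac{\rho}{2\sqrt n}\,\xi_t$ onto $\mathcal W$.

Thus $w_t$ is a running kernel embedding of the residuals. No gradient passes through the kernel, and the third example above needs only samples and their likelihoods.

For a ball, the projection is a rescaling. For Lipschitz $\omega$, one may use piecewise linear functions on a grid of mesh $n^{-1/2}$. This changes CE by $O(n^{-1/2})$ and makes the projection a quadratic program.

The learner's regret against a fixed predictor $q^\circ$ is

$$\mathrm{Reg}(q^\circ)=E\sum_{t=1}^n u_t\big[\ell(q_t;x_t,y_t)-\ell(q^\circ;x_t,y_t)\big].$$

The output may be any predictor $\bar q$ satisfying, for some $\varepsilon\ge0$,

$$\bar q_y(x)\ \ge\ e^{-\varepsilon}\prod_{t=1}^n q_{t,y}(x)^{1/n}\qquad\text{for all }x,y.\tag{3}$$

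For any architecture, averaging the logits of the checkpoints gives (3) with $\varepsilon=0$. If the NLL is convex in the parameters, so does averaging the parameters.

### 3.2. Why does reweighting work?

For $p,f\in\Delta$, let $\kappa_y(f)=p_y\log(p_y/f_y)-p_y+f_y$. Each $\kappa_y(f)$ is nonnegative, and their sum is $\mathrm{KL}(p\|f)$. For any other prediction $g$,

$$p_y\log(g_y/f_y)=\kappa_y(f)-\kappa_y(g)+g_y-f_y.\tag{4}$$

Take $g=p$. With equal weights, the terms $p_y-f_y$ cancel, so the NLL detects miscalibration only at second order. With weights $1+\lambda w(f,y)$, they sum to $\lambda\langle p-f,w(f)\rangle$, which is exactly the quantity tested in (2). The weights are positive, so the loss stays convex whenever the NLL is convex.

## 4. Analyzing the Penalized Objective

We first prove the global guarantee. We then give its computational limit, and finally the limit for plain descent.

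### 4.1. A Global Guarantee

**Theorem 1.** *Let $0<\lambda\le1/8$. For every data distribution, every learner, every fixed predictor $q^\circ$ and every output satisfying (3),*

$$E\big[(1-8\lambda)\,\mathcal E(\bar q)+\lambda\,\mathrm{CE}(\bar q)\big]\le(1+4\lambda)\,\mathcal E(q^\circ)+\lambda\,\mathrm{CE}(q^\circ)+\frac{\mathrm{Reg}(q^\circ)}n+\frac{4\lambda\rho}{\sqrt n}+\varepsilon .$$

We use Pinsker's inequality $\|p-f\|_1^2\le2\,\mathrm{KL}(p\|f)$ and the following bound of Zinkevich (2003). If $v_{t+1}$ is the projection of $v_t-\eta g_t$ onto a closed convex set and $\|g_t\|\le\Gamma$, then every $v$ in the set satisfies

$$\sum_{t=1}^n\langle g_t,v_t-v\rangle\le\frac{\|v_1-v\|^2}{2\eta}+\frac{\eta n\Gamma^2}{2}.\tag{5}$$

*Proof.* Let $\mu_t$ be the conditional mean of $\xi_t$ given the history before example $t$. Then $\langle w,\mu_t\rangle_{\mathcal H}=E_x\langle p-q_t,w(q_t)\rangle$. Define

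$$\bar{\mathcal E}=\frac1n\sum_t\mathcal E(q_t),\qquad \bar C=\sup_{w\in\mathcal W}\frac1n\sum_t\langle w,\mu_t\rangle_{\mathcal H}.$$

*Step 1: the learner.* Fix $p,f,g\in\Delta$ and $w\in\mathcal W$. Put $u_y=1+\lambda w(f,y)$, and write $K_f=\mathrm{KL}(p\|f)$ and $K_g=\mathrm{KL}(p\|g)$. By (4),

$$\sum_yp_yu_y\log\frac{g_y}{f_y}\ge(1-\lambda)K_f-(1+\lambda)K_g+\lambda\langle p-f,w(f)\rangle-\lambda\langle p-g,w(f)\rangle .$$

Let $a=\|p-f\|_1$ and $b=\|p-g\|_1$. By (1) and Pinsker's inequality,

$$\langle p-g,\,w(f)-w(g)\rangle\le b(a+b)\le\tfrac12a^2+\tfrac32b^2\le K_f+3K_g .$$

Apply these inequalities with $f=q_t(x)$, $g=q^\circ(x)$ and $w=w_t$. Since $q_t$ and $w_t$ are chosen before example $t$ is drawn, averaging gives

$$E\Big[(1-2\lambda)\bar{\mathcal E}+\frac\lambda n\sum_t\langle w_t,\mu_t\rangle_{\mathcal H}\Big]\le(1+4\lambda)\mathcal E(q^\circ)+\lambda\,\mathrm{CE}(q^\circ)+\frac{\mathrm{Reg}(q^\circ)}n .\tag{6}$$

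*Step 2: the witness.* Since $\|\xi_t\|\le2$, (5) gives $\sum_t\langle w-w_t,\xi_t\rangle_{\mathcal H}\le2\rho\sqrt n$ for all $w\in\mathcal W$. The vectors $\xi_t-\mu_t$ are martingale differences. Hence $E\|\sum_t(\xi_t-\mu_t)\|\le2\sqrt n$ and $E\langle w_t,\xi_t-\mu_t\rangle_{\mathcal H}=0$. It follows that

$$E\,\bar C\le E\,\frac1n\sum_t\langle w_t,\mu_t\rangle_{\mathcal H}+\frac{4\rho}{\sqrt n}.\tag{7}$$

*Step 3: averaging.* CE is not convex, so averaging can increase it. We bound the increase by the excess NLL.

Fix $x$ and suppress it. Let $k=\frac1n\sum_t\mathrm{KL}(p\|q_t)$, and let $h$ be the right side of (3). Then

$$\mathrm{KL}(p\|\bar q)\le\sum_yp_y\log(p_y/h_y)=k+\varepsilon .$$

Jensen's inequality gives $\sum_yh_y\ge e^{-(k+\varepsilon)}\ge1-(k+\varepsilon)$. Both $\bar q$ and the arithmetic mean $\hat q=\frac1n\sum_tq_t$ are probability vectors that dominate $h$ coordinatewise. Therefore

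$$\|\bar q-\hat q\|_1\le2\Big(1-\sum_yh_y\Big)\le2(k+\varepsilon).$$

For any $f$, we have $|\langle p-f,w(f)-w(p)\rangle|\le\|p-f\|_1^2\le2\,\mathrm{KL}(p\|f)$. Consequently,

$$\begin{aligned}\langle p-\bar q,w(\bar q)\rangle&\le\langle p-\bar q,w(p)\rangle+2(k+\varepsilon)\\&\le\langle p-\hat q,w(p)\rangle+4(k+\varepsilon)\\&\le\frac1n\sum_t\langle p-q_t,w(q_t)\rangle+6k+4\varepsilon .\end{aligned}$$

Averaging over $x$ yields $\mathcal E(\bar q)\le\bar{\mathcal E}+\varepsilon$ and $\mathrm{CE}(\bar q)\le\bar C+6\bar{\mathcal E}+4\varepsilon$. Thus

$$(1-8\lambda)\mathcal E(\bar q)+\lambda\,\mathrm{CE}(\bar q)\le(1-2\lambda)\bar{\mathcal E}+\lambda\bar C+\varepsilon .$$

Combining this with (6) and (7) proves the theorem. □

We now take the learner to be stochastic gradient descent (SGD). Let $\Theta$ be a closed convex parameter set. Suppose that the loss of every example satisfies

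$$\|\nabla\ell(\theta)\|\le L,\qquad \ell(\theta')\ge\ell(\theta)+\langle\nabla\ell(\theta),\theta'-\theta\rangle-\varepsilon\qquad(\theta,\theta'\in\Theta).\tag{8}$$

This holds with $\varepsilon=0$ when the class or token logits are affine in $\theta$ with bounded features. The constant $L$ may grow with the sequence length.

For smooth networks in the tangent-kernel parametrization, the Hessian of each logit has norm $\tilde O(\text{width}^{-1/2})$ on a fixed ball around a random initialization, with high probability (Liu et al., 2020). On that ball, (8) holds with $\varepsilon$ of the same order.

**Corollary 1.** *Assume (8). Run projected SGD on the weighted losses with step size $B/(2L\sqrt n)$, and let $\bar\theta$ be the average iterate. Let $\theta^\circ\in\Theta$ be any point within distance $B$ of $\theta_1$. With $\lambda=1/9$,*

$$E\big[\mathcal E(q_{\bar\theta})+\mathrm{CE}(q_{\bar\theta})\big]\le13\,\mathcal E(q_{\theta^\circ})+\mathrm{CE}(q_{\theta^\circ})+\frac{18LB+4\rho}{\sqrt n}+27\varepsilon .\tag{9}$$

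*For any $\lambda>0$, running the method with weight parameter $\min(\lambda,1/9)$ gives*

$$E\,J_\lambda(q_{\bar\theta})\le(1+108\lambda)\Big[J_\lambda(q_{\theta^\circ})+\frac{2LB+\rho}{\sqrt n}+3\varepsilon\Big].\tag{10}$$

*Proof.* Since $0\le u_t\le2$, (5) and (8) give $\mathrm{Reg}(q_{\theta^\circ})\le2LB\sqrt n+2\varepsilon n$. Averaging (8) over $t$, with $\theta=\bar\theta$ and $\theta'=\theta_t$, gives (3). Theorem 1 now yields (9).

For $\lambda\le1/9$, (10) follows from Theorem 1 and $(1+4\lambda)/(1-8\lambda)\le1+108\lambda$. For $\lambda\ge1/9$, it follows from (9) and $13\max(1,\lambda)\le1+108\lambda$. □

If $q_{\theta^\circ}=p$ and $\varepsilon=0$, both errors are $O(n^{-1/2})$. There is no explicit dependence on the number of parameters or labels. This calibration rate is optimal, because with a single input smCE is the error in estimating the bias of a coin.

**Remark.** When $q^\circ=p$, Steps 1 and 2 do not use the Lipschitz condition in (1). They bound $\bar C$, which is the calibration error of the predictor that draws a random checkpoint for each input. For that predictor, the rate $n^{-1/2}$ also holds for the original top-label MMCE with any bounded kernel.

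### 4.2. The Approximation Factor Is Optimal

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For binary logistic regression on an explicitly given finite distribution, with $\mathrm{CE}=\mathrm{smCE}$ and any integer $\lambda>1/c$, it is NP-hard to distinguish these cases:*

- *some model is perfectly calibrated and has $J_\lambda\le1/\lambda$;*
- *every model has $J_\lambda\ge c$.*

In the construction, $L$ and $B$ are polynomially bounded. So for large λ, the best polynomial-time factor in (10) is $\Theta(\lambda)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

*Proof.* We use the hardness of set splitting (Guruswami, 2004). There is a constant $\beta>0$ such that, given triples from $\{1,\dots,d\}$, it is NP-hard to decide whether some two-coloring leaves no triple monochromatic, or every two-coloring leaves at least a fraction $\beta$ monochromatic.

Let $\delta=1/\lambda\le0.01$. After rescaling $\theta\in\mathbb R^{d+1}$, the model predicts label 1 with probability $r=2^a/(1+2^a)$, where $a=\langle\theta,x\rangle$. There are two kinds of inputs.

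- Each triple $\{i,j,k\}$ contributes the eight inputs $\pm e_i,\ \pm e_j,\ \pm e_k,\ \pm(e_i+e_j+e_k)$. These inputs have equal mass, total mass $\delta$, and label 0.
- The inputs $e_0$ and $-e_0$ each have mass $(1-\delta)/2$. They have label 1 with probabilities $\frac{2}{3(1-\delta)}$ and $\frac{1}{3(1-\delta)}$, which are within $\delta$ of $\frac23$ and $\frac13$.

Suppose that a coloring $\theta_1,\dots,\theta_d\in\{\pm1\}$ splits every triple, and set $\theta_0=1$. The predictions $\frac23$ and $\frac13$ then each have mass $\frac12$, of which $\frac13$ and $\frac16$ respectively have label 1. The model is therefore calibrated. Bounding KL by the $\chi^2$ divergence at $\pm e_0$ gives $\mathcal E\le\frac\delta2\log\frac92+\frac92\delta^2\le\delta$.

Now suppose that every coloring fails on a fraction $\beta$ of the triples, and fix $\theta$. If $|r(e_0)-\frac23|>0.02$, then Pinsker's inequality gives $\mathcal E\ge9\cdot10^{-5}$. Otherwise use the witness

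$$\omega(r)=-\max\big(0,\ \mathrm{dist}(r,\{\tfrac13,\tfrac23\})-0.02\big).$$

It vanishes at the predictions for $\pm e_0$. Every other input contributes $r|\omega(r)|\ge0$.

Color $i$ by the sign of $\theta_i$. In a monochromatic triple, either some $|\theta_i|\le\frac12$ or $|\theta_i+\theta_j+\theta_k|\ge\frac32$. One of its eight inputs therefore has $a\in[0,\frac12]\cup[\frac32,\infty)$. At that input, $r\ge\frac12$ and $|\omega(r)|\ge0.05$. Hence $\lambda\,\mathrm{smCE}\ge\beta/320$. Take $c=\min(9\cdot10^{-5},\beta/320)$. □

### 4.3. The Largest Penalty Without Spurious Valleys

Our method does not descend the penalized objective itself. We now determine how large a penalty can be before that objective develops barriers.

Let $\mathcal Y=\{0,1\}$. Describe a predicted probability $r$ by its odds $o=r/(1-r)\in(0,\infty)$, and let $P$ range over finitely supported laws of $(o,y)$. A *penalty* is any weakly lower semicontinuous function $R(P)\in[0,\infty]$ that vanishes on calibrated laws.

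Call $R$ *benign* if the following holds for every finite data distribution and every affine family of logits containing the true logit. Each parameter can be joined to a global minimizer of $\mathrm{NLL}+R$ by a continuous path along which $\mathrm{NLL}+R$ does not increase.

Write $Q\preceq P$ if the two laws can be coupled with a common label so that the odds under $P$ are at least those under $Q$ when $y=1$, and at most those under $Q$ when $y=0$. Thus $P$ does at least as well as $Q$ on every example. Define

$$R^\star(P)=\inf\{\mathrm{NLL}(Q):Q\text{ calibrated},\ Q\preceq P\}-\mathrm{NLL}(P),\qquad\inf\emptyset=\infty .$$

**Theorem 3.** *$R^\star$ is a benign penalty that vanishes only on calibrated laws. Every benign penalty satisfies $R\le R^\star$. Moreover, $R^\star(P)$ is finite if and only if, for every $v\in(0,1)$,*

$$E\Big[\Big(\frac{1-y}{1-r}-1\Big)1[r>v]\Big]\le0\quad\text{and}\quad E\Big[\Big(\frac yr-1\Big)1[r\le v]\Big]\le0 .\tag{11}$$

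*Proof. Step 1: no benign penalty is larger.* Let $R$ be benign, and let $Q\preceq P$ be calibrated. For each atom $(z',z,y)$ of the coupling, written in logits with $z'$ from $Q$, create an input with initial logit $z'$ and true logit

$$z^*=z'+M(z-z')+(2y-1)\sqrt M .$$

As $M\to\infty$, the label of this input equals $y$ with probability tending to one.

Start with the masses of the coupling. For each $z'$, rescale the masses with $y=1$ by one factor and those with $y=0$ by another, so that the initial logit and the actual label have joint law exactly $Q$. This is a $2\times2$ linear system. Its matrix tends to a nonsingular diagonal matrix, since $Q$ gives both labels positive mass at $z'$. So for large $M$ the factors exist, and they tend to one.

Consider the model $z'+\theta(z^*-z')$. Its only global minimizer is $\theta=1$, and every path from $0$ to $1$ passes through $1/M$. The objective at $1/M$ is therefore at most its value at $0$, which is $\mathrm{NLL}(Q)$. As $M\to\infty$, the law at $1/M$ tends to $P$ and its NLL tends to $\mathrm{NLL}(P)$. Lower semicontinuity gives $\mathrm{NLL}(P)+R(P)\le\mathrm{NLL}(Q)$.

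*Step 2: a formula for $R^\star$.* For $s,t>0$, set

$$V_{s,t}(o,y)=\min(o,t)\Big(\frac yo\,1[o\le s]+(1-y)\,1[o>s]\Big),\qquad\phi_P(t)=\max_sE_PV_{s,t}.$$

The function $\phi_P$ is piecewise linear. Let $\bar\phi_P$ be its least concave majorant. Let $m_0,m_1$ be the label masses, and put $A(t)=P(y=0,o>t)$ and $C(t)=P(y=1,o\le t)$. Then $E_PV_{t,t}=C(t)+tA(t)$, and direct integration gives

$$\mathrm{NLL}(P)=\int_0^\infty E_PV_{t,t}\,\frac{dt}{t(1+t)}.$$

We claim that

$$\mathrm{NLL}(P)+R^\star(P)=\int_0^\infty\bar\phi_P(t)\,\frac{dt}{t(1+t)}\quad\text{if }\ \phi_P(t)\le\min(m_0t,m_1)\text{ for all }t,\tag{12}$$

and that $R^\star(P)=\infty$ otherwise.

For calibrated $Q$, we have $E_QV_{s,t}=E_Q[\min(o,t)/(1+o)]$. This is independent of $s$, concave in $t$, and at most $\min(m_0t,m_1)$. Also, $V_{s,t}$ is nonincreasing in $o$ when $y=1$ and nondecreasing when $y=0$. So a calibrated $Q\preceq P$ satisfies $\phi_Q\ge\bar\phi_P$. This proves that the condition in (12) is necessary for finiteness, and it gives the inequality "$\ge$".

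Conversely, assume the condition. Away from atoms, $\partial_tE_PV_{s,t}=A(t)$ for $s\le t$, and $(1-t\partial_t)E_PV_{s,t}=C(t)$ for $s\ge t$. Since $\phi_P\ge C+tA$, either case gives

$$\phi_P'(t)\ge A(t),\qquad\phi_P(t)-t\phi_P'(t)\ge C(t)\tag{13}$$

for all but finitely many $t$.

Both $\phi_P$ and $\bar\phi_P$ equal $m_0t$ for small $t$ and $m_1$ for large $t$, and they agree at the kinks of $\bar\phi_P$. Consider a linear piece of $\bar\phi_P$. Its slope is at least the right slope of $\phi_P$ at its left kink, or equals $m_0$ if there is no such kink. Its intercept is at least the left-hand intercept of $\phi_P$ at its right kink, or equals $m_1$ if there is no such kink. Since $A$ is nonincreasing and $C$ is nondecreasing, $\bar\phi_P$ also satisfies (13).

At each kink $o$ where the slope of $\bar\phi_P$ drops by $\kappa$, put mass $\kappa$ on $(o,0)$ and mass $o\kappa$ on $(o,1)$. This defines a calibrated law $Q$ whose functions $A$ and $C$ are the slope and intercept of $\bar\phi_P$. By (13), each label's distribution of odds is stochastically ordered as required, so $Q\preceq P$. Its NLL is the integral in (12), which proves the claim.

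The infimum is thus attained whenever it is finite. The log loss is strictly monotone, so $R^\star\ge0$, with equality exactly when $P$ is calibrated.

Next, $E_PV_{s,t}$ is nondecreasing in $t$, and $E_PV_{s,t}/t$ is nonincreasing. Letting $t\to\infty$ and $t\to0$ shows that the condition in (12) is equivalent to (11).

Finally, $\phi_P(t)$ is lower semicontinuous in $P$, because its maximum is attained at an $s$ that is not an atom. The same holds for $\bar\phi_P(t)$, and the condition in (12) is closed. Fatou's lemma, applied to $\bar\phi_P(t)-E_PV_{t,t}\ge0$, shows that $R^\star$ is lower semicontinuous.

*Step 3: $R^\star$ is benign.* Move the parameter in a straight line to the true one. An input with initial odds $o$ and true odds $o^*$ then has odds $o_\tau=o^{1-\tau}(o^*)^\tau$. Fix $s,t$ and let

$$F(\tau)=(1+o^*)\,E[V_{s,t}(o_\tau,y)\mid x]=\min(o_\tau,t)\cdot\begin{cases}o^*/o_\tau,&o_\tau\le s,\\1,&o_\tau>s.\end{cases}$$

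Let $\tilde F$ be the same function with $s=t$. It equals $o^*$ when $o_\tau\le t$, and $t$ otherwise.

Because $o_\tau$ moves toward $o^*$, both functions can only jump downward. In particular, $\tilde F$ is nonincreasing. In each region determined by comparing $o_\tau$ with $s$ and $t$, differentiation gives

$$(1-\tau)F'=F\log(\tilde F/F)\le\tilde F-F\le\tilde F(0)-F .$$

So $(F-\tilde F(0))/(1-\tau)$ is nonincreasing, and $F(\tau)\le(1-\tau)F(0)+\tau\tilde F(0)$ for $\tau<1$.

Averaging over inputs, the law $P_\tau$ at time $\tau$ satisfies

$$E_{P_\tau}V_{s,t}\le(1-\tau)E_PV_{s,t}+\tau E_PV_{t,t}\le\phi_P(t).$$

Thus $\phi_{P_\tau}\le\phi_P$. The argument applies from every point of the segment. By (12), the objective does not increase along it, and the endpoint is a global minimizer. □

Two consequences concern the measures and criteria of Kumar et al. (2018).

**The Laplacian MMCE is not benign at any positive weight.** Put mass $\frac34$ on $(r,y)=(\frac34+\delta,1)$ and mass $\frac14$ on $(\frac34-\delta,0)$. This law dominates the constant prediction $\frac34$, so $R^\star=O(\delta)$. Its two residuals have opposite signs and constant size, so for kernel width $\sigma$ its squared MMCE is at least a constant times $1-e^{-2\delta/\sigma}$. The MMCE is therefore $\Omega(\sqrt\delta)$.

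**Exactly overconfidence can be penalized at every weight.** Call $P$ *overconfident* if (11) fails. If $\lambda R$ is benign for all $\lambda>0$, then $R$ vanishes on every law that is not overconfident. Conversely, $\sup_t(\phi_P(t)-\min(m_0t,m_1))_+$ is positive on every overconfident law. It is benign at every weight, by Step 3 and convexity of the NLL.

Condition (11) implies that predictions with $r>v$ have label 1 with frequency at least $v$. This is the high-confidence requirement that Kumar et al. evaluate at $v=0.99$.

## 5. Related Work

Many trainable penalties followed the MMCE, including those of Karandikar et al. (2021), Popordanoska et al. (2022) and Marx et al. (2023). Definition (2) is a weighted calibration error in the sense of Gopalan et al. (2022). For penalized logistic regression, a recent preprint (arXiv:2612.32085) proves global uniqueness conditional on a concavity hypothesis. We know of no earlier global approximation guarantee for such objectives. Qiao (2026) proves that computing the calibration distance of a given predictor is NP-hard. Theorem 2 instead concerns finding a predictor, under a measure that is easy to evaluate.

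Among guarantees for unpenalized training, Ji et al. (2021) bound squared calibration error by excess NLL. Błasiok et al. (2023b) use closure under post-processing. Fujisawa & Futami (2025) obtain a statistical term of order $n^{-1/2}$ under such closure, and $n^{-1/4}$ for universal kernels without it. Nonparametric recalibration needs no closure assumption (see, e.g., Hu et al., 2026), but its output leaves the model class.

We borrow several ideas. Adaptive example weights come from boosting (Freund & Schapire, 1997) and reductions for constrained learning (Agarwal et al., 2018). Song et al. (2020) reweight sequence likelihoods using density ratios. Running kernel sums of residuals appear in defensive forecasting (Vovk, 2007). Splitting an error into a linear term and a quadratic remainder is standard in plug-in estimation (Bickel & Ritov, 2003). The notion of a spurious valley is from Venturi et al. (2019), and the integral formula for the NLL is a case of Schervish (1989). The next section uses a change-of-measure argument related to the bias–variance bounds of Derumigny & Schmidt-Hieber (2023).

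## 6. Comparison with Temperature Scaling and Per-Example Losses

Consider a simple fine-tuning problem. The input is uniform on $\{1,\dots,d\}$, and the logit at input $j$ is $b_j+\theta_j$, with $b$ fixed. The labels follow the model at some $\theta^*$ with $\|\theta^*\|_2\le1$. Starting from $\theta_1=0$, (9) gives

$$E[\mathcal E+\mathrm{smCE}]\le24/\sqrt n\qquad\text{for every }d,\ b,\ \theta^* .$$

Call a learning rule *local* if its prediction at $j$ depends on the labels only through the examples with input $j$. It may depend on $b$, on all the inputs, and on a random seed.

On this model, SGD, momentum and Adam are local for every per-example loss, with or without weight decay. This includes the entropy penalty, label smoothing and focal loss. The rule stays local after a fixed temperature is applied.

An *$s$-bit tuned learner* outputs one of $2^s$ local rules, selected in any way, even with knowledge of $\theta^*$. The bits can encode the temperature, the stopping time and all other hyperparameters.

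**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $s\ge1$ be an integer and let $\sqrt{s/n}\le\alpha\le c\,(s^2n)^{-1/3}$. There are $d$ and $b$ such that, for every $s$-bit tuned learner, some $\theta^*$ with $\|\theta^*\|_2\le1$ makes its output satisfy*

$$\mathcal E>\alpha\qquad\text{or}\qquad\mathrm{smCE}\ge\frac{c}{s\sqrt{n\alpha}}$$

*with probability at least $1/2$.*

For fixed $s$, matching our excess NLL rate therefore forces calibration error $\Omega(n^{-1/4})$. Whatever the learner does, $\mathcal E+\mathrm{smCE}$ is $\Omega(n^{-1/3})$ in the worst case.

*Proof.* Let $G=64(s+1)$, and let $d$ be the least multiple of $G$ that is at least $10^4n\alpha$. Put

$$N=\frac dG,\qquad\delta=\frac1{6\sqrt d},\qquad M_0=\frac{d^2}{64nG}.$$

The assumptions imply $n\ge s^7/c^6$ and $s\alpha\le c$. For small $c$, it follows that

$$d\le2\cdot10^4n\alpha,\qquad d^2\ge10^8sn,\qquad M_0\ge8,\qquad n\ge18dG,\qquad\delta\le\frac1{8G}.$$

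Divide the inputs into $G$ groups of size $N$. In group $g$, let $b_j$ be the logit of $r_g=\frac14+\frac{2g-1}{4G}$. Let the true probability be $p_j=r_g+\zeta_g\delta$, with independent uniform signs $\zeta_g$. All these probabilities lie in $[\frac14,\frac34]$, where the logit is 6-Lipschitz. Thus $\|\theta^*\|_2\le1$.

*One rule and one group.* Condition on the training inputs and the seed. Fix $G/2$ groups that each receive at most $2n/G$ examples. Fix a local rule with predictions $f_j$, and put $a_j=f_j-r_g$ for $j$ in group $g$. Call the group *bad* if

$$\text{(A)}\quad\sum_{j\in g}a_j^2\ge\frac{M_0}2\qquad\text{or}\qquad\text{(B)}\quad\Big|\sum_{j\in g}(p_j-f_j)\Big|\ge\frac{N\delta}4 .$$

We show that each of the fixed groups is bad with probability at least $1/4$. Given the sign, the $a_j$ are independent. Let $M_\pm=\sum_{j\in g}E_\pm a_j^2$.

Suppose first that $M_\zeta\ge M_0$ for some sign $\zeta$. Under that sign, $\sum a_j^2$ has variance at most $M_\zeta$. By Chebyshev's inequality, (A) holds with probability at least $1-4/M_0\ge\frac12$.

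Suppose instead that $M_+,M_-<M_0$. If input $j$ occurs $n_j$ times, the two laws $P_\pm$ of its labels satisfy $\sum(\sqrt{P_+}-\sqrt{P_-})^2\le8\delta^2n_j$, by subadditivity of squared Hellinger distance. The Cauchy–Schwarz inequality gives

$$|E_+a_j-E_-a_j|\le4\delta\sqrt{n_j}\,\sqrt{E_+a_j^2+E_-a_j^2}.$$

Applying Cauchy–Schwarz again, the two means of $\sum_ja_j$ differ by at most $4\delta\sqrt{2n/G}\sqrt{2M_0}=N\delta$. For some sign $\zeta$, the mean is therefore at least $N\delta/2$ away from $\zeta N\delta$. Under that sign, Chebyshev's inequality shows that (B) fails with probability at most $16M_0/(N\delta)^2=9dG/n\le\frac12$.

*All rules together.* For a fixed local rule, the groups are independent. By Hoeffding's inequality, fewer than $G/16$ are bad with probability at most $e^{-G/64}=e^{-s-1}$. A union bound shows that, with probability at least $1-1/e$, all $2^s$ rules have at least $G/16$ bad groups. Some fixed choice of signs achieves this probability. On this event, the selected rule has at least $G/32$ groups of type (A) or at least $G/32$ groups of type (B).

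In the first case, $\frac1d\sum_ja_j^2\ge d/(4096n)$. Pinsker's inequality and $(f_j-p_j)^2\ge\frac12a_j^2-\delta^2$ give

$$\mathcal E\ge\frac d{4096n}-\frac1{18d}>\alpha .$$

In the second case, the true probabilities of different groups are at least $1/(4G)$ apart. So there is a 1-Lipschitz witness $\omega$ that takes the value $\pm1/(8G)$ at each of them, with the sign of that group's sum $\sum(p_j-f_j)$. If $\mathcal E\le\alpha$, then

$$\mathrm{smCE}\ge E[(p-f)\,\omega(p)]-E(p-f)^2\ge\frac{\delta}{1024\,G}-\frac\alpha2 .$$

The first term is at least $c_1/(s\sqrt{n\alpha})$ for an absolute constant $c_1>0$. The upper bound on $\alpha$ gives $\alpha\le c^{3/2}/(s\sqrt{n\alpha})$. Taking $c$ small enough completes the proof. □

## 7. Conclusion

Training with a calibration penalty reduces to training with example weights. The reduction gives a global guarantee for a non-convex objective, an approximation factor of optimal order for large λ, and the optimal calibration rate in well-specified models. It applies unchanged to sequence models, the extension that Kumar et al. (2018) proposed. It also confirms that sharing residual information across examples can achieve what per-example losses and temperature scaling cannot.

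Three limitations remain. Outside the nearly convex regime, Theorem 1 is only as strong as the learner's regret on weighted NLL. Its calibration bound is informative only when some model has small excess NLL, although Theorem 2 shows that such a dependence cannot be removed in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Finally, we do not know the largest benign penalty for three or more classes.
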